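# Probabilistic feasibility without randomization: a vertex theorem for LMIs with low-degree multi-affine interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized algorithms for robust control return, with high confidence, a point that satisfies an uncertain linear matrix inequality (LMI) outside a set of probability $\varepsilon$. We ask whether the same guarantee can be obtained with certainty. We consider $m\times m$ inequalities that are multi-affine, of fixed degree, in $\ell$ independent interval parameters. The parameters are uniformly distributed or, more generally, centered and not concentrated at the endpoints.

We prove that if such an inequality holds on an orthogonal array of vertices of strength $O(\Lambda\ln^2\Lambda)$, where $\Lambda=O(\ln(m\ell/\varepsilon))$, then it is violated with probability at most $\varepsilon$. The array is explicit, has quasi-polynomial size, and depends neither on the problem data nor on the number of design variables. This gives a deterministic quasi-polynomial cutting plane method for probabilistic feasibility. For affine uniform uncertainty, the strength is optimal up to the factor $\ln^2\Lambda$. If squares of the parameters are allowed, a deterministic quasi-polynomial test with the same guarantee would also decide whether a symbolic determinant vanishes.

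*Keywords:* Uncertain linear matrix inequalities; Vertex results; Derandomization; Robust control

## 1. Introduction

The probabilistic approach to robust control (Tempo, Calafiore, & Dabbene, 2004) avoids the hardness of worst-case design by making two concessions. The solution may violate the constraints on a set of uncertainties of probability $\varepsilon$. In addition, the algorithm may fail to deliver such a solution, with probability $\beta$. The first concession changes the problem, while the second comes from random sampling. This paper studies whether the second is needed to escape exponential complexity.

The standard test case is quadratic stability of an $n_a\times n_a$ interval matrix $A(\delta)$, where one looks for $P\succ0$ such that

$$A^{\mathrm T}(\delta)P+PA(\delta)+I\preceq0 \tag{1}$$

for all $\delta$ in a box. It suffices to impose (1) at the $2^{n_a^2}$ vertices. This number can be lowered to $2^{O(n_a)}$ (Alamo, Tempo, Ramírez, & Camacho, 2008; Calafiore & Dabbene, 2008), but robust verification of interval LMIs is NP-hard (Nemirovski, 1993).

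Randomized methods solve the $\varepsilon$-relaxed problem by gradient steps (Calafiore & Polyak, 2001), by ellipsoids (Kanev, De Schutter, & Verhaegen, 2003; Oishi, 2007), or by scenarios (Calafiore & Campi, 2006). Our starting point is the cutting plane method of Calafiore and Dabbene (2007). There, all randomness is confined to an oracle that tests the current point on sampled uncertainties.

The available deterministic tools do not replace this oracle at subexponential cost. Error bounds for grids and quasi-Monte Carlo points require a number of tests exponential in the number of parameters. Safe approximations (Ben-Tal & Nemirovski, 2002, 2009) are tractable, but may reject robustly feasible points. Pseudorandom generators on the discrete cube cover polytopes (O'Donnell, Servedio, & Tan, 2019), and LMIs whose coefficients are semidefinite and satisfy a regularity condition (Arunachalam & Yao, 2022). The coefficients in (1) are generally indefinite. Wang, Lau, and Zhou (2026) construct deterministic outcomes that obey matrix concentration bounds, with error terms that depend on the structure of the coefficients.

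Our main result is a *probabilistic vertex theorem*. Suppose that the LMI is multi-affine of fixed degree in independent, centered interval parameters that are not concentrated at the endpoints. Then an explicit list of quasi-polynomially many vertices has the following property: *every* design that is feasible on the list has violation probability at most $\varepsilon$. No condition is placed on the rank, sign or scale of the coefficient matrices. The box is not shrunk and the inequality is not relaxed. To our knowledge, this is the first explicit test set of subexponential size with this property, even for affine LMIs and the uniform distribution. The result is asymptotic, and we make no claim of practical advantage over sampling.

The proof tests the LMI against squares of low-degree polynomials, as in Lasserre (2011). Approximating positive semidefinite matrix functions by such squares is an idea of Lee, Raghavendra, and Steurer (2015). Recent lower bounds on the size of semidefinite programs exploit the noise operator on the discrete cube in a related way; see Kothari and Lin (2026) and the preprint arXiv:2612.35578. We claim no priority for the general principle that noise turns low-degree positivity into approximate positivity. The form needed here concerns random erasures, since ordinary noise would shrink the box, and we prove it in full.

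Section 2 fixes the setting. Section 3 proves the vertex theorem, with one estimate deferred to the Appendix. Section 4 gives the cutting plane scheme, and Section 5 establishes the limits of the result. Section 6 returns to (1), and Section 7 concludes.

## 2. Problem statement

Let $\mathscr D=[-1,1]^\ell$ with $\ell\ge2$, and consider the constraint $F(x,\delta)\preceq0$, where $x\in\mathbb R^n$, $\delta\in\mathscr D$, and $F$ is a symmetric $m\times m$ matrix. For $U\subseteq\{1,\dots,\ell\}$, write $\chi_U(\delta)\doteq\prod_{i\in U}\delta_i$.

**Assumption 1.** The dependence on $\delta$ is multi-affine of degree at most $q$, where $q\ge1$:

$$F(x,\delta)=\sum_{|U|\le q}\chi_U(\delta)F_U(x).$$

**Assumption 2.** The parameters $\delta_i\in[-1,1]$ are independent and have zero mean. For some $\kappa\ge1$,

$$\mathrm{Prob}\{|\delta_i|>1-\theta\}\le\kappa\theta\quad\text{for all }i\text{ and all }\theta\in(0,1].$$

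Affine dependence is the case $q=1$. The value $\kappa=1$ covers the uniform distribution and all symmetric densities that are nonincreasing in $|\delta_i|$, which form the class of Barmish and Lagoa (1997).

The robust feasible set and the violation probability are

$$\mathscr X\doteq\{x:F(x,\delta)\preceq0\ \ \forall\delta\in\mathscr D\},\qquad V(x)\doteq\mathrm{Prob}\{\lambda_{\max}(F(x,\delta))>0\}.$$

We seek a deterministic oracle that, given $x$, either exhibits a violated constraint or proves that $V(x)\le\varepsilon$.

A list of vertices $\mathscr A=(\sigma^{(1)},\dots,\sigma^{(N)})$, $\sigma^{(j)}\in\{-1,1\}^\ell$, is an *orthogonal array of strength $k$* if

$$\sum_{j=1}^N\chi_U(\sigma^{(j)})=0\quad\text{whenever }1\le|U|\le k.$$

Equivalently, every polynomial of degree at most $k$ has the same average on $\mathscr A$ as on the set of all vertices. We use the following classical construction from BCH codes.

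**Lemma 1** (Alon, Babai, & Itai, 1986). *For all $\ell,k$ there is an orthogonal array of strength $k$ with $N\le2(2\ell)^{\lfloor k/2\rfloor}$. Each of its members can be computed from its index in time polynomial in $\ell$ and $k$.*

For a symmetric matrix $S$, we denote its spectral norm by $\|S\|$ and its negative part by $S_-\succeq0$.

## 3. A probabilistic vertex theorem

For $\varepsilon\in(0,1)$, define

$$\Lambda\doteq\ln\frac{16m}{\varepsilon}+q\ln\frac{20\kappa\ell^3}{\varepsilon},\qquad d\doteq\Big\lceil2^{25}\kappa\Lambda\big(12+\lceil\log_2\Lambda\rceil\big)^2\Big\rceil. \tag{2}$$

The numerical constants have not been optimized.

**Theorem 1** (*Probabilistic vertex theorem*). *Let Assumptions 1 and 2 hold, and let $\mathscr A$ be any orthogonal array of strength $2d+q$, which is $O(\kappa\Lambda\ln^2\Lambda)$. Then, for every $x$,*

$$F(x,\sigma)\preceq0\ \ \forall\sigma\in\mathscr A\quad\Longrightarrow\quad V(x)\le\varepsilon.$$

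*For the array of Lemma 1, the number of vertices satisfies*

$$N\le\exp\big(O(\kappa\,\Lambda\ln^2\Lambda\,\ln\ell)\big). \tag{3}$$

**Remark 1.** Let $\mathscr X_{\mathscr A}$ be the set of points that are feasible on $\mathscr A$. The theorem says that

$$\mathscr X\subseteq\mathscr X_{\mathscr A}\subseteq\{x:V(x)\le\varepsilon\}, \tag{4}$$

simultaneously for all distributions that satisfy Assumption 2 with the given $\kappa$. The dependence of $F$ on $x$ is arbitrary, and $n$ does not enter (2).

**Remark 2.** Assumption 1 can be weakened. Suppose that $F(x,\cdot)$ is a sum of continuous terms, each involving at most $q$ parameters, and that it is matrix convex in each parameter separately. Its multi-affine interpolant $\bar F$ at the vertices has degree at most $q$. Convexity, applied one coordinate at a time, gives $F\preceq\bar F$ on $\mathscr D$. Hence the conclusion for $\bar F$ implies the conclusion for $F$.

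The proof has three steps, given in the next subsections.

### 3.1. Positivity against low-degree squares

Let $\sigma$ be uniform on $\{-1,1\}^\ell$. Call a symmetric multi-affine matrix function $S$ *$d$-positive* if

$$\mathbb E\big[y^{\mathrm T}(\sigma)S(\sigma)y(\sigma)\big]\ge0$$

for every vector polynomial $y$ of degree at most $d$.

**Lemma 2.** *Let $S=\sum_{|U|\le q}\chi_US_U$ be positive semidefinite on an orthogonal array of strength $2d+q$, where $d\ge q$. Then $S$ is $d$-positive, $S_\emptyset\succeq0$, and $\ker S_\emptyset\subseteq\ker S_U$ for all $U$. If $S_\emptyset=I$, then $\|S(\delta)\|\le(\ell+1)^q$ on $\mathscr D$.*

**Proof.** The polynomial $y^{\mathrm T}Sy$ has degree at most $2d+q$ and is nonnegative on the array. This proves $d$-positivity.

Averaging $S$ and $(1\pm\chi_U)S$ over the array gives $S_\emptyset\succeq0$ and $S_\emptyset\pm S_U\succeq0$. If $S_\emptyset v=0$, the two nonnegative numbers $v^{\mathrm T}(S_\emptyset\pm S_U)v$ sum to zero. Hence $(S_\emptyset\pm S_U)v=0$, and so $S_Uv=0$.

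If $S_\emptyset=I$, then $\|S_U\|\le1$ for each of the at most $(\ell+1)^q$ sets $U$. □

### 3.2. Random erasures

For $p\in(0,1]$, let $Z^p\in\{-1,0,1\}^\ell$ have independent entries, equal to $0$ with probability $1-p$ and to each of $\pm1$ with probability $p/2$. Thus $Z^p$ is a random vertex in which some parameters have been reset to their nominal value.

A $d$-positive function can fail to be positive semidefinite at half of the vertices (see Remark 4). The next theorem shows that erasures remove almost all of its negative part.

**Theorem 2.** *Let $\gamma\in(0,1)$, $\Lambda\ge1$ and $J\doteq12+\lceil\log_2\Lambda\rceil$. Let $S$ be an $m\times m$ multi-affine function with $\|S\|\le M$ on $\mathscr D$. If $S$ is $d$-positive for some integer $d\ge2^{23}\Lambda J^2/\gamma$, then*

$$\mathbb E\operatorname{Tr}S(Z^{1-\gamma})_-\le4mMe^{-\Lambda}.$$

The proof is in the Appendix.

### 3.3. From the size of violations to their probability

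A small negative part does not by itself exclude frequent but tiny violations. These are ruled out by multi-affinity.

**Lemma 3.** *Let Assumption 2 hold, and set $\gamma=1/(4\kappa)$. Let $S$ be multi-affine of degree at most $q$, with $S(0)=I$. Then, for every $\theta\in(0,1]$,*

$$\mathrm{Prob}\{S(\delta)\not\succeq0\}\le\kappa\ell\theta+2(5\ell/\theta)^q\,\mathbb E\operatorname{Tr}S(Z^{1-\gamma})_-.$$

**Proof.** We first round $\delta$ to a copy of $Z^{1-\gamma}$. By Assumption 2,

$$\mathbb E(1-|\delta_i|)\ge\int_0^{1/\kappa}(1-\kappa t)\,\mathrm dt=2\gamma.$$

Hence $c_i\doteq\gamma/\mathbb E(1-|\delta_i|)\le1/2$. Put $a_i\doteq1-c_i(1-|\delta_i|)$, so that $(1+|\delta_i|)/2\le a_i\le1$. Given $\delta$, draw the $Z_i$ independently, with

$$\mathrm{Prob}\{Z_i=\pm1\mid\delta\}=\frac{a_i\pm\delta_i}2,\qquad\mathrm{Prob}\{Z_i=0\mid\delta\}=1-a_i.$$

Since $\mathbb Ea_i=1-\gamma$ and $\mathbb E\delta_i=0$, the vector $Z$ is distributed as $Z^{1-\gamma}$. Moreover,

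$$\mathbb E[Z_i\mid\delta]=\delta_i,\qquad\operatorname{Var}(Z_i\mid\delta)=a_i-\delta_i^2\ge\frac{1-|\delta_i|}2. \tag{5}$$

Now fix $\delta$ with $\|\delta\|_\infty\le1-\theta$ and $S(\delta)\not\succeq0$, and write $\mathbb E_\delta$ for conditional expectation. Choose a unit vector $v$ such that $g(z)\doteq v^{\mathrm T}S(z)v$ satisfies $g(\delta)<0$. Expand

$$g(z)=\sum_{|U|\le q}g_U\,\chi_U(z-\delta).$$

Conditional independence gives

$$\mathbb E_\delta[g(Z)\chi_U(Z-\delta)]=g_U\prod_{i\in U}\operatorname{Var}(Z_i\mid\delta).$$

Together with (5) and $|Z_i-\delta_i|\le2$, this yields $|g_U|\le(4/\theta)^{|U|}\mathbb E_\delta|g(Z)|$. Therefore

$$1=g(0)\le\sum_U|g_U|\le(1+4\ell/\theta)^q\,\mathbb E_\delta|g(Z)|\le(5\ell/\theta)^q\,\mathbb E_\delta|g(Z)|.$$

Since $\mathbb E_\delta g(Z)=g(\delta)<0$, we obtain

$$\mathbb E_\delta\operatorname{Tr}S(Z)_-\ge\mathbb E_\delta\,g(Z)_-\ge\tfrac12\mathbb E_\delta|g(Z)|\ge\tfrac12\big(\theta/(5\ell)\big)^q.$$

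Integrate over all such $\delta$, and add $\mathrm{Prob}\{\|\delta\|_\infty>1-\theta\}\le\kappa\ell\theta$. □

**Proof of Theorem 1.** Fix $x$ feasible on $\mathscr A$, and let $S=-F(x,\cdot)$. By Lemma 2, all coefficients of $S$ vanish on $\ker S_\emptyset$. If $S_\emptyset=0$, then $S\equiv0$ and $V(x)=0$.

Otherwise, restrict $S$ to the range of $S_\emptyset$ and apply a constant congruence so that $S_\emptyset=I$. This leaves the violation event unchanged and does not increase $m$. Lemma 2 now shows that $S$ is $d$-positive and is bounded by $M=(2\ell)^q$.

By (2), Theorem 2 applies with $\gamma=1/(4\kappa)$. Lemma 3 with $\theta=\varepsilon/(2\kappa\ell)$ then gives

$$V(x)\le\frac\varepsilon2+8m\Big(\frac{20\kappa\ell^3}{\varepsilon}\Big)^qe^{-\Lambda}=\varepsilon.$$

The bound (3) follows from Lemma 1. □

## 4. A cutting plane scheme with deterministic oracle

Suppose now that $F(x,\delta)=G_0(\delta)+\sum_{i=1}^nx_iG_i(\delta)$, and let $\mathscr A$ be the explicit array of Theorem 1. The oracle proceeds as follows.

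```
array-oracle(x)
1. for each vertex σ in the array
2.     if F(x,σ) has a positive eigenvalue
3.         take a corresponding eigenvector v
4.         return a = (v'G_1(σ)v, ..., v'G_n(σ)v)
5. return ACCEPT
```

If the oracle returns a vector $a$, then every $x'\in\mathscr X$ satisfies

$$a^{\mathrm T}(x'-x)=v^{\mathrm T}F(x',\sigma)v-v^{\mathrm T}F(x,\sigma)v<0.$$

Thus $a$ defines a valid neutral cut, and $a=0$ proves that $\mathscr X$ is empty. The oracle can drive any localization method, including the analytic center scheme of Calafiore and Dabbene (2007). We state the result for the ellipsoid method.

**Theorem 3** (*Deterministic probabilistic feasibility*). *Let Assumptions 1 and 2 hold, with $F$ affine in $x$. Let $\mathscr X$ lie in a known hypercube of radius $R$, and let $r\in(0,R)$. After at most*

$$N_{\rm outer}\doteq\big\lceil2n(n+1)\ln(\sqrt n\,R/r)\big\rceil$$

*oracle calls, the ellipsoid method either returns a point with $V(x)\le\varepsilon$, or proves that $\mathscr X$ contains no ball of radius $r$. Both conclusions hold with certainty. At most $N\cdot N_{\rm outer}$ eigenvalue problems of order $m$ are solved, with $N$ as in (3).*

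**Proof.** Start from the ball of radius $\sqrt nR$ that contains the hypercube. An accepted point has $V(x)\le\varepsilon$ by Theorem 1. Each neutral cut keeps $\mathscr X$ inside the ellipsoid and multiplies its volume by less than $e^{-1/(2(n+1))}$ (Grötschel, Lovász, & Schrijver, 1993). After $N_{\rm outer}$ cuts, the volume is smaller than that of a ball of radius $r$. □

**Remark 3.** These are the two outcomes of the randomized scheme, now with $\beta=0$. For fixed $q$ and $\kappa$, the effort is polynomial in $n$ and $\ln(R/r)$, and quasi-polynomial in $m$, $\ell$ and $1/\varepsilon$. Optimization is also covered. By (4), a minimizer of any objective over $\mathscr X_{\mathscr A}$ has $V(x)\le\varepsilon$, and its cost is no larger than the robust optimum.

## 5. Limits of the result

### 5.1. A lower bound on the strength

**Theorem 4.** *Let $k,m\ge1$ and $\ell=10km$. There exist an orthogonal array of strength $k$ and a diagonal $m\times m$ matrix $F(\delta)$, affine in $\delta$, such that $F\preceq0$ on the array and, under the uniform distribution,*

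$$\mathrm{Prob}\{F(\delta)\not\preceq0\}\ge\tfrac12\min\{1,\,m\,10^{-10k}\}.$$

**Proof.** A Hamming ball of radius $k$ in $\{0,1\}^{10k}$ has at most $(10e)^k<2^{5k}$ points. We can therefore choose greedily $10k$ columns in $\mathbb F_2^{5k}$, none of which is a sum of fewer than $k$ earlier ones. This is the Gilbert–Varshamov argument. Any $k$ columns are linearly independent, so any $k$ coordinates are uniformly distributed over the row space, and over each of its cosets.

The row space has at most $2^{5k}$ words, so the balls of radius $k$ around them do not cover $\{0,1\}^{10k}$. Hence some coset contains only words of weight greater than $k$. Mapping $0\mapsto1$ and $1\mapsto-1$ gives an array of strength $k$ on which $\sum_i\delta_i-8k\le0$. This inequality fails when all $\delta_i>0.8$, an event of probability $10^{-10k}$.

Take the Cartesian product of $m$ such arrays, which still has strength $k$, and place the $m$ inequalities on the diagonal. The violation probability is at least $1-(1-10^{-10k})^m$, which implies the stated bound. □

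Thus, for $\varepsilon<1/2$, a strength below $\frac1{10}\log_{10}(m/(2\varepsilon))$ is not sufficient in general. In these examples $\Lambda=O(\ln(m/\varepsilon))$. So, for $q=\kappa=1$, the strength in Theorem 1 is optimal up to a factor $O(\ln^2\Lambda)$. This statement concerns the strength, and does not exclude smaller test sets of another kind.

**Remark 4.** Some condition on the mass at the endpoints is necessary. Let $H(\delta)$ be the adjacency matrix of a cycle of length $\ell\ge3$ with edge weights $\delta_i$. At a vertex of the box, $\lambda_{\max}(H)$ equals $2$ if $\prod_i\delta_i=1$, and $2\cos(\pi/\ell)$ otherwise. The vertices with product $-1$ form an array of strength $\ell-1$. The affine LMI $H(\delta)\preceq2\cos(\pi/\ell)I$ holds on this array, yet fails at half of all vertices. In particular, Theorem 1 cannot be proved by showing that the array imitates a random vertex.

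### 5.2. Quadratic dependence

Consider the task that an oracle must at least perform. Given a polynomial matrix $F(\delta)$ with rational coefficients, it must distinguish between the following cases:

- (a) $F(\delta)\preceq0$ on all of $\mathscr D$;
- (b) $F(\delta)\not\preceq0$ on at least half of the volume of $\mathscr D$.

Semidefiniteness of a rational matrix can be decided exactly in polynomial time. Hence, for multi-affine $F$ of fixed degree, Theorem 1 with $\varepsilon=1/4$ solves this task in deterministic quasi-polynomial time in the bit model.

**Theorem 5.** *Deciding whether the determinant of a matrix of integer affine forms vanishes identically reduces, in deterministic polynomial time, to distinguishing (a) from (b) for matrices $F$ of total degree two, with squares of the parameters allowed.*

**Proof.** By the construction of Mahajan and Vinay (1997), such a determinant can be written in polynomial time as

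$$g(\delta)=e_w^{\mathrm T}(I-K(\delta))^{-1}e_1,$$

where $K$ is a strictly lower triangular $w\times w$ matrix of integer affine forms. Let $c$ be the sum of the absolute values of all coefficients of $K$. The Neumann series is finite, and gives $\|(I-K(\delta))^{-1}\|\le C\doteq(1+c)^w$ on $\mathscr D$.

Put $\eta=1/(2w\ell)$ and $\tau=\eta^{w\ell}/2$. Define $F(\delta)$ as the matrix of the quadratic form

$$(z_0,z)\mapsto z_w^2-C^2\|(I-K(\delta))z-z_0e_1\|^2-\tau^2z_0^2. \tag{6}$$

It has degree at most two in $\delta$, and its coefficients have polynomial bit length.

Suppose that $g\equiv0$. Then $z_w=e_w^{\mathrm T}(I-K)^{-1}[(I-K)z-z_0e_1]$, so (6) is nonpositive and (a) holds.

Suppose that $g\not\equiv0$. View $g$ as a polynomial of degree less than $w$ in $\delta_\ell$. Its leading coefficient is a nonzero integer polynomial in the other parameters. For fixed values of those, each linear factor has modulus at least $\eta$, except with probability at most $\eta$. Induction on the number of variables gives $|g(\delta)|\ge\eta^{w\ell}$ with probability at least $1-w\ell\eta=1/2$. For such $\delta$, take $z_0=1$ and $z=(I-K)^{-1}e_1$. Then (6) equals $g(\delta)^2-\tau^2>0$, so (b) holds. □

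We know of no deterministic subexponential algorithm for the determinant problem. For its connection with circuit lower bounds, see Kabanets and Impagliazzo (2004).

## 6. Example

In (1), let

$$A(\delta)=A_0+\sum_{i,j=1}^{n_a}\rho_{ij}\delta_{ij}e_ie_j^{\mathrm T},\qquad n_a\ge3,$$

with arbitrary radii $\rho_{ij}\ge0$ and $\delta$ uniform on the box. Here $m=n_a$, $\ell=n_a^2$ and $q=\kappa=1$. Theorem 1 supplies an explicit list of $N$ sign patterns, with

$$\ln N=O\Big(\ln n_a\cdot\ln\frac{n_a}\varepsilon\cdot\Big(\ln\ln\frac{n_a}\varepsilon\Big)^2\Big).$$

The same list serves for all $A_0$ and all radii. If no $P\succ0$ satisfies (1) on the list, the family is not quadratically stable. Otherwise, every such $P$ is a common Lyapunov matrix for at least a fraction $1-\varepsilon$ of the family. In comparison, the exact result of Alamo et al. (2008) has $\ln N$ proportional to $n_a$. With the constants in (2), the gain appears only in very large dimension.

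For a closed loop $A(\delta)+B(\delta)KC(\delta)$ in which $A$, $B$ and $C$ have separate interval parameters, inequality (1) has $q=2$. The design problem in $(P,K)$ is not convex, but Theorem 1 still validates any candidate, however it was found.

## 7. Conclusions

For LMIs that are multi-affine of fixed degree in interval parameters satisfying Assumption 2, probabilistic feasibility can be achieved deterministically with quasi-polynomial effort. For this class, tolerating violations on a small set already removes the exponential cost, and no confidence parameter is needed. For general quadratic dependence, the same conclusion would derandomize symbolic determinant identity testing. We do not know whether the affine case admits an explicit test set of polynomial size.

## Appendix A. Proof of Theorem 2

We take an extremal witness of negativity and split it into orthogonal pieces by a sequence of tests. The piece that passes all tests is extremely close to a low-degree polynomial, so $d$-positivity applies to it. Each other piece is a witness at a lower erasure rate, and is controlled by extremality.

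### A.1. An extremal witness

Let $\sigma_i\in\{-1,1\}$ and $t_i\in[0,1]$, $i=1,\dots,\ell$, be independent and uniform. Realize all the vectors $Z^p$ together by setting $Z_i^p=\sigma_i\mathbf 1\{t_i\le p\}$. Multi-affinity gives

$$\mathbb E[S(Z^{p'})\mid t,Z^p]=S(Z^p)\quad\text{for }p\le p'\le1, \tag{A.1}$$

where $Z^1=\sigma$.

Let $b(p)\ge0$ be the least number such that

$$-\mathbb E\operatorname{Tr}[S(Z^p)P(Z^p)]\le b(p)\big(\mathbb E\operatorname{Tr}P(Z^p)\big)^{1/2} \tag{A.2}$$

for every function $P$ whose values are orthogonal projectors on $\mathbb R^m$. Clearly $b(p)\le M\sqrt m$.

Now let $P$ be any function with $0\preceq P\preceq I$. Write $P=\int_0^1\mathbf 1\{P>u\}\,\mathrm du$ in terms of spectral projectors, and put $\mu_u\doteq\mathbb E\operatorname{Tr}\mathbf 1\{P(Z^p)>u\}$. Then

$$-\mathbb E\operatorname{Tr}[S(Z^p)P(Z^p)]\le b(p)\int_0^1\sqrt{\mu_u}\,\mathrm du. \tag{A.3}$$

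By concavity of the square root, (A.2) therefore holds for all $0\preceq P\preceq I$.

Set $\nu\doteq2\Lambda/\gamma$ and

$$B\doteq\sup_{1-\gamma\le p\le1}e^{-\nu(p-1+\gamma)}\,b(p).$$

Taking $P$ to be the projector onto the negative eigenspace of $S$ gives $\mathbb E\operatorname{Tr}S(Z^{1-\gamma})_-\le B\sqrt m$. So it suffices to prove

$$B\le4M\sqrt m\,e^{-\Lambda}. \tag{A.4}$$

Values $p\ge1-\gamma/2$ contribute at most $M\sqrt m\,e^{-\Lambda}$ to the supremum. We may thus assume that $B$ is positive and equals the supremum over $[1-\gamma,1-\gamma/2]$. On this interval, the probability of each point of $\{-1,0,1\}^\ell$ is continuous and bounded away from zero. Also, the nonzero projector-valued functions form a compact set. Hence the supremum is attained at some $p$, with equality in (A.2) for some nonzero projector-valued $P$.

Fix this pair, and write $b=b(p)$, $\varphi=P(Z^p)$ and $\mu=\mathbb E\operatorname{Tr}\varphi\in(0,m]$. Then $B\le b$, and

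$$b(p')\le b\,e^{\nu(p'-p)}\quad\text{for }p\le p'\le1. \tag{A.5}$$

We work in the Hilbert space of $m\times m$ matrix functions of $(\sigma,t)$, with $\langle f,g\rangle=\mathbb E\operatorname{Tr}(f^{\mathrm T}g)$ and norm $\|\cdot\|_2$. By (A.1),

$$\|\varphi\|_2^2=\mu,\qquad-\langle\varphi,S(\sigma)\varphi\rangle=b\sqrt\mu. \tag{A.6}$$

### A.2. A sequence of tests

For $j=1,\dots,J$, define

$$s_j\doteq2^{j-J}\frac\gamma2,\qquad p_j\doteq\frac p{1-s_j},\qquad d_j\doteq\frac d4\Big(1+\frac jJ\Big).$$

Then $p<p_1<\dots<p_J\le1$, $p_j-p\le s_j$, and $d_j\le d_J=d/2$. Since $\nu s_j=\Lambda2^{j-J}$, the choice of $J$ gives

$$\nu s_1\le2^{-11},\qquad\nu s_j\ge2^{j-13}. \tag{A.7}$$

Let $E_{i,j}$ be the operator that leaves a function unchanged where $t_i>p_j$, and elsewhere replaces it by its average over $t_i\in[0,p_j]$. Let $E_{i,J+1}$ be the full average over $(\sigma_i,t_i)$. These operators are orthogonal projections. For fixed $i$ their ranges decrease with $j$, and for different $i$ they act on different variables. Hence they all commute. Define

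$$L_j\doteq\sum_{i=1}^\ell(\mathrm{Id}-E_{i,j}),\qquad j=1,\dots,J+1.$$

The $L_j$ are commuting self-adjoint operators with nonnegative integer eigenvalues. The last one measures degree in the decomposition of Efron and Stein (1981). In particular, a function in the spectral subspace $\{L_{J+1}\le d\}$ is a sum of functions of at most $d$ pairs $(\sigma_i,t_i)$. For fixed $t$, it is a polynomial of degree at most $d$ in $\sigma$.

Say that test $j$ is passed if $L_j\le s_jd_j$, for $j=1,\dots,J$. Let $\Pi_j$ be the joint spectral projection on which $j$ is the first failed test, and let $\Pi_0$ be the one on which all tests are passed. Put $\varphi_j=\Pi_j\varphi$.

Multiplication by $S(\sigma)$ commutes with every $E_{i,j}$ with $j\le J$, and hence with every $\Pi_j$. So (A.6) becomes

$$b\sqrt\mu=-\sum_{j=0}^J\langle\varphi_j,S(\sigma)\varphi_j\rangle. \tag{A.8}$$

We claim that

$$-\langle\varphi_j,S(\sigma)\varphi_j\rangle\le b\,e^{\nu s_j}\|\varphi_j\|_2,\qquad j=1,\dots,J. \tag{A.9}$$

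The projection $\Pi_j$ is a polynomial in the operators $E_{i,h}$ with $h\le j$. These operators preserve the functions of $(t,Z^{p_j})$, so $\varphi_j$ is such a function. By (A.1),

$$\langle\varphi_j,S(\sigma)\varphi_j\rangle=\mathbb E\operatorname{Tr}[S(Z^{p_j})P_j],\qquad P_j\doteq\mathbb E[\varphi_j\varphi_j^{\mathrm T}\mid Z^{p_j}].$$

The same operators commute with left multiplication by any matrix function $G(Z^{p_j})$, because $Z^{p_j}$ does not change as $t_i$ ranges over $[0,p_h]$. For $G\succeq0$, this gives

$$\mathbb E\operatorname{Tr}(GP_j)=\|\Pi_jG^{1/2}\varphi\|_2^2\le\|G^{1/2}\varphi\|_2^2\le\mathbb E\operatorname{Tr}G.$$

Since $G\succeq0$ is arbitrary, $0\preceq P_j\preceq I$. Also $\mathbb E\operatorname{Tr}P_j=\|\varphi_j\|_2^2$. Now (A.2) at $p_j$, together with (A.5), proves (A.9).

### A.3. The first test

The projection of $\varphi$ onto $\{L_1=0\}$ is

$$Q\doteq\Big(\prod_iE_{i,1}\Big)\varphi=\mathbb E[\varphi\mid Z^{p_1}].$$

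The first test is passed on this subspace, so $\|\varphi_1\|_2^2\le\mu-\|Q\|_2^2$.

We have $0\preceq Q\preceq I$ and $\mathbb E\operatorname{Tr}Q=\mu$. Define $h(u)\doteq(\mathbb E\operatorname{Tr}\mathbf 1\{Q>u\}/\mu)^{1/2}$ on $[0,1]$. Then

$$\int h^2\,\mathrm du=1,\qquad\int2u\,h^2\,\mathrm du=\|Q\|_2^2/\mu.$$

By (A.1), $-\mathbb E\operatorname{Tr}[S(Z^{p_1})Q]=b\sqrt\mu$. Hence (A.3), (A.5) and (A.7) imply $\int h\ge e^{-\nu s_1}\ge1-2^{-11}$, and so $\int(h-1)^2\le2^{-10}$. Since $\int(1-2u)\,\mathrm du=0$ and $|1-2u|\le1$, the Cauchy–Schwarz inequality gives

$$1-\frac{\|Q\|_2^2}\mu=\int(1-2u)(h^2-1)\,\mathrm du\le\Big(\int(h-1)^2\Big)^{1/2}\Big(\int(h+1)^2\Big)^{1/2}\le2^{-5}\cdot2.$$

Therefore

$$\|\varphi_1\|_2\le\sqrt\mu/4. \tag{A.10}$$

### A.4. The remaining tests

The functions

$$\psi_0=1,\qquad\psi_1=\frac{Z_i^p}{\sqrt p},\qquad\psi_2=\frac{(Z_i^p)^2-p}{\sqrt{p(1-p)}}$$

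form an orthonormal basis for the scalar functions of $Z_i^p$. For $a\ne a'$ and every $j\le J+1$, we have $\langle\psi_a,E_{i,j}\psi_{a'}\rangle=0$. Indeed, $E_{i,j}$ fixes $\psi_0$, the function $\psi_1$ is odd in $\sigma_i$, and $E_{i,j}\psi_2$ does not depend on $\sigma_i$.

For $j\le J$, given $t_i\le p_j$, the indicator of $\{t_i\le p\}$ has mean $1-s_j$. Thus

$$\|(\mathrm{Id}-E_{i,j})\mathbf 1\{t_i\le p\}\|_2^2=p_j(1-s_j)s_j=ps_j.$$

It follows that

$$\|(\mathrm{Id}-E_{i,j})\psi_a\|_2^2=0,\quad s_j,\quad\frac{s_j}{1-p}\qquad\text{for }a=0,1,2\text{, respectively}. \tag{A.11}$$

Expand $\varphi=\sum_\alpha C_\alpha\Psi_\alpha$, where $\alpha\in\{0,1,2\}^\ell$ and $\Psi_\alpha=\prod_i\psi_{\alpha_i}(Z_i^p)$. The coefficient matrices satisfy $\sum_\alpha\|C_\alpha\|_F^2=\mu$.

Any joint spectral projection $\Pi$ of $L_1,\dots,L_{J+1}$ is a linear combination of products that contain, for each $i$, one factor from $\{\mathrm{Id},E_{i,1},\dots,E_{i,J+1}\}$. Hence $\langle\Psi_\alpha,\Pi\Psi_{\alpha'}\rangle=0$ for $\alpha\ne\alpha'$, and

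$$\|\Pi\varphi\|_2^2=\sum_\alpha\|C_\alpha\|_F^2\,\|\Pi\Psi_\alpha\|_2^2\le\mu\max_\alpha\|\Pi\Psi_\alpha\|_2^2. \tag{A.12}$$

For fixed $\alpha$, the numbers $\|\Pi\Psi_\alpha\|_2^2$ define a probability distribution on the joint eigenvalues of $L_1,\dots,L_{J+1}$. Because $\Psi_\alpha$ is a product, each $L_j$ is distributed as a sum of independent Bernoulli variables. By (A.11), for $j\le J$ its mean is $s_jW$, where

$$W\doteq\#\{i:\alpha_i=1\}+\frac{\#\{i:\alpha_i=2\}}{1-p}.$$

Also, $L_{J+1}=\#\{i:\alpha_i\ne0\}\le W$ with probability one.

We use the Chernoff bounds in the following form (see Janson, Łuczak, & Ruciński, 2000, Theorem 2.1). Let $X$ be a sum of independent Bernoulli variables, and let $0\le u<w$. Then

$$\begin{aligned}\mathbb EX\le u&\ \Longrightarrow\ \mathrm{Prob}\{X\ge w\}\le e^{-(w-u)^2/(2w)},\\ \mathbb EX\ge w&\ \Longrightarrow\ \mathrm{Prob}\{X\le u\}\le e^{-(w-u)^2/(2w)}.\end{aligned} \tag{A.13}$$

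Let $2\le j\le J$. A first failure at test $j$ requires both $L_{j-1}\le s_{j-1}d_{j-1}$ and $L_j>s_jd_j$. The midpoint $\bar d=(d_{j-1}+d_j)/2$ is at distance $d/(8J)$ from $d_{j-1}$ and from $d_j$. There are two cases.

- If $W\le\bar d$, the event $L_j>s_jd_j$ has probability at most $\exp(-s_jd/(64J^2))$.
- If $W>\bar d$, the event $L_{j-1}\le s_{j-1}d_{j-1}$ has probability at most $\exp(-s_{j-1}d/(64J^2))$.

Since $s_{j-1}=s_j/2$ and $d\ge2^{22}\nu J^2$, inequality (A.12) gives

$$\|\varphi_j\|_2\le\sqrt\mu\,\exp\Big(-\frac{s_jd}{256J^2}\Big)\le\sqrt\mu\,\exp(-2^{14}\nu s_j).$$

By (A.7), we conclude that

$$e^{\nu s_j}\|\varphi_j\|_2\le\sqrt\mu\,\exp(-2^j),\qquad2\le j\le J. \tag{A.14}$$

### A.5. The piece that passes all tests

Split $\varphi_0=\varphi_{\rm lo}+\varphi_{\rm hi}$ according to whether $L_{J+1}\le d$ or $L_{J+1}>d$. The second case requires $W>d$, while passing the last test requires $L_J\le s_Jd/2$. By (A.12) and (A.13),

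$$\|\varphi_{\rm hi}\|_2^2\le\mu\,e^{-s_Jd/8}=\mu\,e^{-\gamma d/16}\le\mu\,e^{-2\Lambda}.$$

For fixed $t$, each column of $\varphi_{\rm lo}$ is a polynomial of degree at most $d$ in $\sigma$. So $d$-positivity gives $\langle\varphi_{\rm lo},S(\sigma)\varphi_{\rm lo}\rangle\ge0$, and therefore

$$-\langle\varphi_0,S(\sigma)\varphi_0\rangle\le M\|\varphi_{\rm hi}\|_2\big(\|\varphi_0\|_2+\|\varphi_{\rm lo}\|_2\big)\le2M\mu\,e^{-\Lambda}. \tag{A.15}$$

Insert (A.9), (A.10), (A.14) and (A.15) into (A.8), and divide by $\sqrt\mu$:

$$b\le b\Big(\frac{e^{2^{-11}}}4+\sum_{j\ge2}e^{-2^j}\Big)+2M\sqrt\mu\,e^{-\Lambda}\le\frac b2+2M\sqrt m\,e^{-\Lambda}.$$

Hence $B\le b\le4M\sqrt m\,e^{-\Lambda}$, which is (A.4). □
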